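# EXACT COINCIDENCE CONDITIONS IN PLANAR MINISUM MULTIFACILITY LOCATION PROBLEMS: A UNIVERSALITY THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract**

The weights of a minisum location problem *force* two new facilities to coincide if, for every position of the fixed facilities, some optimal solution puts them at one point. We study the set of such weights for any smooth planar gauge that is semialgebraic over $\mathbb{Q}$, for instance the Euclidean norm or an $\ell_p$-norm with rational $1<p<\infty$. This set is closed and semialgebraic. Conversely, every closed subset of a cube that is semialgebraic over $\mathbb{Q}$ occurs as a section of such a set. Deciding whether a coincidence is forced is complete for the universal theory of the reals, even if the new facilities form a tree of diameter three. For polyhedral gauges, in contrast, linear inequalities in the weights suffice and the problem is in coNP.

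**Keywords:** Coincidence conditions, multifacility location problem, gauges, universality, existential theory of the reals.

In a minisum multifacility location problem, new facilities are placed so that a weighted sum of their distances to each other and to fixed facilities is minimal. A coincidence condition guarantees, without using the positions of the fixed facilities, that two facilities may be merged before the problem is solved. Increasingly general sufficient conditions were found by Juel and Love [7], by Lefebvre, Michelot and Plastria [9], and, for mixed gauges, by Fliege [4, 5]. Related majority rules are reviewed in [3, Section 8]. The exact optimality conditions of Plastria [13] and the cluster certificates of Jiang and Vavasis [6] are of another kind, since they need the positions.

This paper determines what a necessary and sufficient condition on the weights can look like. For polyhedral gauges it is a Boolean combination of linear inequalities (Theorem 2.3). For a smooth semialgebraic gauge in the plane it can be any closed semialgebraic condition on some of the weights, ranging over a cube (Theorem 4.1). Testing it is as hard as deciding whether a system of polynomial inequalities has no real solution (Theorem 4.3). Both statements apply to the classical Euclidean problem.

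Universality theorems of this type go back to Mnëv [12] for point configurations; see Kapovich and Millson [8] for linkages. For the Euclidean Weber point, unsolvability by radicals is due to Bajaj [1]. The difficulty here is that all weights are positive, the problem is convex, and the positions are unconstrained. Every equation has to follow from the mere fact that two facilities separate.

## 1 Preliminaries

### 1.1 Gauges

A *gauge* is a finite, convex, positively homogeneous function that is positive outside $0$. It is *smooth* if it is differentiable outside $0$.

Let $\|\cdot\|$ be a smooth norm on $\mathbb{R}^2$. Its dual norm $\|\cdot\|_*$ is strictly convex. The gradient $J(y)$ at $y\ne0$ is the only $g$ with $\|g\|_*\le1$ and $g(y)=\|y\|$. The map $J$ is continuous and odd, maps onto the dual unit circle, and weakly preserves the cyclic order of directions. We write $|\cdot|$ for the Euclidean length.

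The following is the monotonicity lemma [10, Section 3.5] for the strictly convex dual plane.

**Lemma 1.1 (Monotonicity)** *Let $\|g_0\|_*=1$ and $\lambda>0$. Then $\|g_0-\lambda g\|_*$ increases strictly as $g$ runs from $g_0$ to $-g_0$ along either half of the dual unit circle.*

Consequently, if $y,y'\neq0$ do not have opposite directions and $\lambda>0$, then

$$\|J(y)-\lambda J(y+y')\|_*\le\|J(y)-\lambda J(y')\|_*. \tag{1}$$

**Definition 1.2 (Curved Cones)** *A* curved cone *is a nonempty open convex cone $C\not\ni0$ on which the norm is of class $C^2$ with nowhere vanishing Hessian. Put $C^\pm:=C\cup(-C)$.*

**Lemma 1.3** *Let $C$ be a curved cone.*

*(a) $J$ maps the directions of $C$ diffeomorphically onto an open $C^2$ arc of positive curvature. The tangent direction of this arc at $J(y)$ annihilates $y$, and no other direction has gradient $J(y)$.*

*(b) Let $d,d'\in C^\pm$ be linearly independent, and let $\alpha J(d)+\beta J(d')=g$ with $\alpha,\beta>0$. Locally, the directions of $d,d'$ are unique $C^1$ functions of $(\alpha,\beta,g)$. For fixed $g$, the map from $(\alpha,\beta)$ to the two directions is a local diffeomorphism.*

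**Proof:** Choose coordinates with $C\subseteq\{y_1>0\}$ and put $\varphi(s):=\|(1,s)\|$. Then $\varphi''>0$ on the relevant interval, and $J(1,s)=(\varphi-s\varphi',\varphi')$ has derivative $\varphi''\cdot(-s,1)$. Up to a reflection, the arc is the graph of the Legendre transform of $\varphi$. This gives (a).

In (b) the tangents at $J(d)$ and $J(d')$ are independent, so the implicit function theorem applies. Conversely, $(\alpha,\beta)$ is obtained from the directions by solving a regular linear system. □

### 1.2 Semialgebraic Sets

*Semialgebraic* will always mean definable by polynomial inequalities with rational coefficients. Real algebraic constants are definable in this sense. The following standard facts are used [2].

- Sets defined by first-order formulas are semialgebraic.
- Every semialgebraic set is a projection of the zero set of one integer polynomial.
- The finite members of a semialgebraic family of sets have bounded cardinality.
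- Semialgebraic functions of one variable are piecewise analytic.
- (Łojasiewicz inequality) Let $\phi,\psi$ be continuous semialgebraic functions on a compact semialgebraic set, and let $\psi=0$ imply $\phi=0$. Then $|\phi|^L\le K|\psi|$ for some $K$ and some integer $L\geq 2$.

A smooth norm is not polygonal. Hence a smooth semialgebraic planar norm has a curved cone on which it is analytic.

The class $\exists\mathbb{R}$ consists of the problems that reduce in polynomial time to the real solvability of polynomial equations and inequalities. The class $\forall\mathbb{R}$ consists of their complements. One has $\mathrm{NP}\subseteq\exists\mathbb{R}$; see [14]. By Mnëv [12] and Shor [15], the *order type problem* is $\exists\mathbb{R}$-complete: given a sign $\pm$ for each triple of indices, are there points in the plane whose triples have these strict orientations?

## 2 Formulation of the Problem

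As in [4], let $G=(F,E)$ be a directed graph whose nodes are divided into fixed facilities $A$ and new facilities $V$. Each edge $ff'$ has a weight $\omega_{ff'}>0$ and a gauge $\gamma_{ff'}$ on $\mathbb{R}^N$. Given a *placement* $(x_a)_{a\in A}$, one minimizes

$$\Psi(x)=\sum_{ff'\in E}\omega_{ff'}\,\gamma_{ff'}(x_f-x_{f'})$$

over $(x_f)_{f\in V}$. For $u,v\in V$, the *merged problem* has the additional constraint $x_u=x_v$. Both minima are attained. Both optimal values are convex in the placement and concave in the weights, hence continuous in each.

**Definition 2.1 (Forced Coincidence)** *The coincidence of $u$ and $v$ is* forced *if for every placement some minimum of $\Psi$ has $x_u=x_v$. The set of weight vectors with this property is the* coincidence region.

Equivalently, the two optimal values always agree. By continuity, nothing changes if only placements with mutually different points are admitted.

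**Theorem 2.2** *Let the gauges come from a fixed finite set of semialgebraic gauges. Then every coincidence region is semialgebraic and closed in the set of positive weight vectors. For rational weights, deciding whether a coincidence is forced belongs to $\forall\mathbb{R}$.*

**Proof:** For each placement, the weights for which the two values agree form a closed set. The region is the intersection of these sets.

The coincidence is not forced if and only if there are a placement, a minimum $x$ of the merged problem, and an $x'$ with the same placement and $\Psi(x')<\Psi(x)$. Minimality of $x$ is certified by one subgradient per edge. The gauges and their subdifferentials have fixed semialgebraic descriptions, so this is an existential formula of polynomial size. □

**Theorem 2.3** *If all gauges are polyhedral, the coincidence region is described by a finite Boolean combination of linear inequalities. If the gauges are given as maxima of rational linear forms, deciding whether a coincidence is forced belongs to coNP.*

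**Proof:** The *type* $\tau$ of a configuration $x$ lists the linear forms that attain the maximum on each edge. The subdifferential of $\Psi$ depends only on $\tau$ and the weights. Thus the weights for which $x$ is a minimum form a polyhedral cone $P_\tau$. For the merged problem one gets a cone $P'_\tau$.

The complement of the coincidence region is $\bigcup_\tau(P'_\tau\setminus P_\tau)$, taken over the types of configurations with $x_u=x_v$. A type is therefore a certificate that the coincidence is not forced. Its realizability and both membership conditions are checked by linear programming. □

From now on $N=2$, and the networks constructed are undirected and use one smooth norm. This covers a smooth asymmetric gauge $\gamma$ as well: an undirected edge then stands for two opposite edges of equal weight, which together carry the smooth norm $\gamma(y)+\gamma(-y)$.

Facilities will be identified with their locations. For an edge $ff'$, a *pull of $f'$ on $f$* is a subgradient $g_{ff'}$ of the norm at $f'-f$, with $g_{f'f}=-g_{ff'}$. A configuration is a minimum if and only if pulls exist with

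$$\sum_{f'}\omega_{ff'}\,g_{ff'}=0\qquad(f\in V), \tag{2}$$

see [13]. In the merged problem, the equations for $u$ and $v$ are replaced by their sum.

## 3 Networks for Polynomial Equations

In this section the norm is smooth and has a curved cone $C$. Choose coordinates such that $e_0:=(1,0)\in C$, $\|e_0\|=1$ and $\xi_0:=J(e_0)=(1,0)$. Fix $c_0\in C$ with second coordinate $1$. If the norm is semialgebraic, take it analytic on $C$ and make these choices with algebraic numbers.

The weight of the edge $uv$ will be almost the total weight of the other edges at $u$, and likewise at $v$. Then $u$ and $v$ can separate only if nearly all their neighbours pull along one line. Each such alignment imposes a condition on the fixed facilities. Two light edges pull the wrong way, and they make separation profitable when a designated variable is nonzero.

The arithmetic is done with pencils of lines, in the classical manner of von Staudt. As in [11], all variables are small perturbations of one configuration.

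### 3.1 Patterns and Coordinates

**Definition 3.1 (Patterns)** *A* pattern *consists of a point $w\ne0$ on the first axis, a point $c$ below this axis, and rational numbers $\alpha,\beta>0$ such that $c,\ c_0-w,\ c-w\in C^\pm$ and*

$$\alpha J(c_0-w)+\beta J(c-w)=J(w)=\pm\xi_0. \tag{3}$$

The three dual vectors in (3) are pairwise independent. By strict convexity,

$$|\alpha-\beta|<1<\alpha+\beta. \tag{4}$$

**Lemma 3.2** *There are patterns $(w_i,c_i,\alpha_i,\beta_i)$, $i\geq1$, with the following properties.*

- *The points $w_1,w_2,w_3$ are distinct and lie on the positive half-axis, and $w_4$ lies on the negative one.*
- *The points $c_0,w_1,c_2$ are collinear.*
- *The directions of the $c_i$ are dense among the downward directions of $C^\pm$.*

**Proof:** Let $c\in C^\pm$ lie below the axis, and let the segment $[c_0,c]$ cross the axis at a point other than $0$. Both signs of the crossing point occur. Take $w$ between $0$ and the crossing point, close to $0$. Then $-w$, $c_0-w$ and $c-w$ lie in $C^\pm$ and span the plane positively. So do their images under $J$, which gives (3) with positive real weights. By Lemma 1.3(b), arbitrarily small moves of $w$ and $c$ make the weights rational.

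This yields everything except the collinearity. For that, start with $c$ on the line $c_0w_1$, just beyond $w_1$. After the small move, slide $c$ along its ray from $w$ back to that line. □

Let $e$ be a unit vector near $e_0$ and put $\xi:=J(e)$. For $i\le4$, Lemma 1.3(b) gives unit vectors $d_i,d_i'$, near the directions of $c_0-w_i$ and $c_i-w_i$, with

$$\alpha_iJ(d_i)+\beta_iJ(d_i')=\pm\xi. \tag{5}$$

The sign is that of (3). Define linear forms $\pi_i,\pi_i'$ by requiring that $y-\pi_i(y)e$ be parallel to $d_i$ and $y-\pi_i'(y)e$ be parallel to $d_i'$. The forms $\pi_1,\dots,\pi_4$ are pairwise independent.

Let $o$ be a point near $c_0$ with $\det(e,o)=1$. Define $o^*$ by

$$\pi_1(o^*)=\pi_1(o),\qquad \pi_2'(o^*)=\pi_2(o). \tag{6}$$

For $e=e_0$ and $o=c_0$ this gives $o^*=c_2$. There are unique nonzero numbers $\nu_1,\nu_2,\nu_3$ for which the coordinates $\mu_i(b):=\nu_i\pi_i(b-o)$ satisfy

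$$\mu_1+\mu_2+\mu_3=0,\qquad \mu(o^*)=(0,-1,1). \tag{7}$$

Next, weights are converted into coordinates. Let $\sigma>0$ be small and $t\in[0,1]$. Add $\sigma t$ to one of $\alpha_2,\beta_2$ in (5), and denote the resulting projections by $\tilde\pi,\tilde\pi'$. Define $f_e(t)$ by

$$\tilde\pi\big(o+f_e(t)(o-o^*)\big)=\tilde\pi'(o^*). \tag{8}$$

Translating $o$ along $e$ does not affect (8), so $f_e$ does not depend on $o$. Also $f_e(0)=0$.

As a function of the two directions, $\tilde\pi'(o^*)-\tilde\pi(o)$ has nonzero differential. By Lemma 1.3(b), for $e=e_0$ its derivative with respect to at least one of the two weights is nonzero. This is the weight to which $\sigma t$ is added. Then $f_{e_0}$ is injective for small $\sigma$, and it tends to $0$ uniformly as $\sigma\to0$.

### 3.2 The Network

A *system* is a finite set of equations of the forms $z+z'=z''$ and $zz'=z''$. One variable $z_0$ is the *output*, and $k\ge0$ variables $y_1,\dots,y_k$ are *inputs*. Let $\mathbf z$ be an assignment of values and $t\in[0,1]^k$. The *residual* $R_e(\mathbf z,t)$ is the largest absolute error in the equations of the system and in the equations $y_j=f_e(t_j)$.

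The network depends on the system, on $t$, on an integer $M\ge4$, and on rational numbers $\sigma,\eta\in(0,1)$. It is made of the following parts. Base points are only labels and do not restrict the placement.

- The *centres* $u,v$ are new facilities with base point $0$.
- A *terminal* is a fixed facility. It is either a *main terminal*, with base point $c_0$, or an *$i$-connector*, with base point $c_i$.
- A *probe* is a new facility joined to one centre with weight $1$, and otherwise only to fixed facilities.
- An *$i$-probe on $(b,c)$* is joined to a main terminal $b$ with weight $\alpha_i$ and to an $i$-connector $c$ with weight $\beta_i$. Its base point is $w_i$. Its centre is $u$ if $w_i$ is on the positive half-axis, and $v$ otherwise.
- An *$i$-link* between main terminals $b,b'$, where $i\le3$, consists of a new $i$-connector $c$ and $i$-probes on $(b,c)$ and $(b',c)$.
- A *string probe on $(b,c,b')$* presupposes a $1$-probe on $(b,c)$ and a main terminal $b'$. It is joined to $u,b,c,b',o_2$ with weights $1,\alpha_1,\beta_1,1,1$, where $o_2$ is defined in step 1 below. Its base point is $w_1$.

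Parallel edges are combined by adding their weights. The network is built in seven steps.

1. *Reference.* Take a main terminal $o$. For each $i\le M$ take an $i$-connector $o_i$ and an $i$-probe on $(o,o_i)$. Add a string probe on $(o,o_1,o)$.

2. *Variables.* For each variable $z$ take six main terminals, labelled by the permutations of $(z,-z,0)$. Give $o$ the label $(0,0,0)$. Whenever two of these seven labels agree in position $i$, join their terminals by an $i$-link.

3. *Sums.* For $z+z'=z''$ take a main terminal labelled $(z,z',-z'')$. For $i=1,2,3$, join it by an $i$-link to a terminal from step 2 with the same $i$-th entry.

4. *Products.* For $zz'=z''$ introduce a variable $\bar z=z+z''$ by steps 2 and 3. Let $b'$ be the terminal $(z,0,-z)$. Take a main terminal $b''$ with a $1$-link to $(\bar z,0,-\bar z)$ and a $2$-link to $(0,z',-z')$. Take a main terminal $b$ with a $2$-link to $o$, a $1$-connector $c$, and a $1$-probe on $(b,c)$. Add string probes on $(b,c,b')$ and $(b,c,b'')$.

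5. *Inputs.* For each input $y_j$ add a $2$-probe on the terminal $(0,y_j,-y_j)$ and $o_2$, with $\sigma t_j$ added to one weight as in (8). These are called *input probes*.

6. *Clamps.* Let $\Lambda_M:=\{\pm j/l: 1\le j,l\le M\}$. For each terminal $b$, with base point $y$, and each $\lambda\in\Lambda_M$ add a probe. Its centre is $u$ if $\lambda>0$ and $v$ if $\lambda<0$. It is joined to $b$ with weight $|\lambda|$ and to a fixed facility of its own with a rational weight $q=q(y,\lambda,M)$, where
$$r<q<\min\{r+1/M,\ 1+|\lambda|\},\qquad r:=\|\xi_0-\lambda J(y)\|_*.$$
Such a $q$ exists because the dual norm is strictly convex.

7. *Centres.* Join each centre with weight $1$ to at least two further fixed facilities of its own, so that both centres have the same number $n$ of edges. These $2n$ edges are the *unit edges*. Let $b_0$ be the terminal $(z_0,-z_0,0)$. Add two *reversed probes*: a $4$-probe on $(b_0,o_4)$ joined to $u$ instead of $v$, and a $1$-probe on $(b_0,o_1)$ joined to $v$ instead of $u$. Multiply all weights of these two probes by $\eta$. Finally, join $u$ and $v$ with weight $n-\eta$.

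The fixed facilities created in steps 6 and 7 do not count as terminals. Every terminal is connected to $o$ by a chain of at most four $i$-probes from steps 1–4. The new facilities induce a tree of diameter three.

### 3.3 Minima with Separated Centres

Consider any placement and a minimum with $u\ne v$, together with pulls satisfying (2). Put $e:=(u-v)/\|u-v\|$ and $\xi:=J(e)$. Let $g_u,g_v$ be the pulls of the reversed probes on $u$ and $v$. Evaluating (2) at $e$ gives

$$\sum_{\text{at }u}\big(1-g(e)\big)=\eta\big(1+g_u(e)\big),\qquad
\sum_{\text{at }v}\big(1+g(e)\big)=\eta\big(1-g_v(e)\big), \tag{9}$$

where $g$ runs over the pulls on the centre along unit edges. Let $\delta$ be the largest of the corresponding numbers $\|g-\xi\|_*$ at $u$ and $\|g+\xi\|_*$ at $v$.

Every summand in (9) lies in $[0,2\eta]$. By smoothness and compactness, $\delta\to0$ as $\eta\to0$, uniformly over all networks and placements.

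The direction $e$ is arbitrary, and the norm need not be curved there. The next lemma deals with this. Call a facility *working* if it is a centre, a main terminal, or a connector or probe with base point $c_i$ or $w_i$, $1\le i\le4$.

**Lemma 3.3 (Localization)** *For every $\rho>0$ there are $M$ and $\delta_0,\sigma_0>0$, independent of the system, with the following property. If $\delta\le\delta_0$ and $\sigma\le\sigma_0$, then after a linear change of coordinates, and a translation and dilation of the configuration:*

- *the norm agrees with the original norm on $C^\pm$;*
- *$u+v=0$, $\det(e,o)=1$ and $|e-e_0|\le\rho$;*
- *every working facility is within distance $\rho$ of its base point.*

**Proof:** *Step 1: the clamps.* Assume $\delta<1+|\lambda|-q$ for all clamps. Let $w$ be a clamp at $u$ for a terminal $b\ne u$. Let $g$ be its pull on $u$, and $g'$ the pull of $b$ on $w$. By (2), $\|g-\lambda g'\|_*\le q$. It follows that

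$$\|g-\lambda J(b-u)\|_*\le q.$$

Indeed, this is immediate for $w=u$. For $w=b$ the left side is $|1-\lambda|\le q$. Otherwise $w-u$ and $b-w$ are not opposite, since $q<1+\lambda$, and (1) applies.

Hence $\|\xi-\lambda J(b-u)\|_*\le q+\delta$, so $b-u$ is not a negative multiple of $e$. In the same way, $b-v$ is not a positive multiple of $e$. Thus no terminal lies on the line $uv$. A second application of (1) gives, for every terminal $b$ with base point $y$,

$$\|\xi-\lambda J(b-m)\|_*\le\|\xi_0-\lambda J(y)\|_*+\tfrac1M+\delta\qquad(m\in[u,v],\ \lambda\in\Lambda_M). \tag{10}$$

*Step 2: a limit.* Suppose the lemma fails for some $\rho$. Take counterexamples with $M\to\infty$ and $\delta,\sigma\to0$ to which Step 1 applies. We pass to subsequences freely.

Assume that $u+v=0$ and that $e$ converges. After one fixed linear change of coordinates, $e\to e_0$, $\xi\to\xi_0$, and $o$ lies above the line $uv$. Write $\|\cdot\|'$ and $J'$ for the norm and its gradient in these coordinates.

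Let $T_\kappa:=\operatorname{diag}(1,\kappa)$. The numbers $\kappa$ with $\|T_\kappa g\|'_*\le\|g\|_*$ for all $g$ form a compact interval $[\kappa_-,\kappa_+]$ containing $0$.

Take a sequence of terminals $b$ with a common base point $y$, and points $m\in[u,v]$. Let $\bar b$ be a limit of $(b-m)/\|b-m\|'$ and put $h:=J'(\bar b)$. By (10),

$$\|\xi_0-\lambda h\|'_*\le\|\xi_0-\lambda J(y)\|_*\qquad(\lambda\in\mathbb{R}).$$

So the linear map $T$ with $T\xi_0=\xi_0$ and $TJ(y)=h$ has norm at most $1$. The form $g\mapsto(Tg)(e_0)$ has norm at most $1$ and takes the value $1$ at $\xi_0$. By Lemma 1.3(a) it is evaluation at $e_0$. Hence $T=T_\kappa$ for some $\kappa\in[\kappa_-,\kappa_+]$.

Now $\|T_0J(y)\|'_*=|J(y)_1|<1$, while $\|T_\kappa J(y)\|'_*=1$. By convexity, $\kappa$ is a nonzero endpoint of the interval. Moreover $h(\bar b)=1$, $|h_1|<1$ and $|\bar b_1|\le1$, so $h_2\bar b_2>0$. Likewise $J(y)_2y_2>0$.

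Therefore the directions of $b-m$ stay away from the axis, and $\kappa=\kappa_+$ exactly when $b$ lies on the same side as its base point. The case $b=o$ shows that $\kappa_+>0$.

*Step 3: the sides.* Fix $i$ and take a sequence of $i$-probes $w$ on $(b,c)$ from steps 1–4 of the construction. Let their centre be $u$; the case of $v$ is symmetric.

If $w\neq u$, every limit $\bar w$ of $(w-u)/\|w-u\|'$ has $\bar w_1=1$. By duality $\|(1,\kappa_+\bar w_2)\|\le1$, so $\bar w=e_0$. In all cases we may thus write $w=u+s\tilde e$ with $s\ge0$ and $\tilde e\to e_0$.

By Step 2, eventually $w\ne b,c$. The pulls of $b$ and $c$ on $w$ have limits $h_b,h_c$ on the dual unit circle, and

$$\alpha_ih_b+\beta_ih_c=\xi_0. \tag{11}$$

Since $\det(\tilde e,b-w)=\det(\tilde e,b-u)$, the vector $h_b$ lies in the closed half-plane on the side of $b$. The same holds for $h_c$ and $c$. If $b$ and $c$ were on the same side, (11) would give $h_b,h_c\in\{\pm\xi_0\}$, contrary to (4).

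So $b$ and $c$ are eventually on opposite sides. Following chains from $o$, every sequence of terminals with a common base point eventually lies on the side of that base point.

*Step 4: the norm.* Rescale the second coordinate so that $\kappa_+=1$. Steps 2 and 3, applied to $o_i$, give $\|J(c_i)\|'_*=1$ for all $i$. By density and symmetry, $\|J(y)\|'_*=1$ for all $y\in C^\pm$.

The new dual ball contains the original one. A line supporting it at $J(y)$ therefore supports the original dual ball, and so it is the tangent from Lemma 1.3(a). Hence $\|y\|'=\|y\|$ on $C^\pm$.

In Step 2 we now have $h=J(y)$. Thus the directions of both $b-u$ and $b-v$ tend to that of $y$. In particular $|u-v|/|b|\to0$.

*Step 5: the positions.* By Lemma 1.1, equation (11) has only one solution with $h_b$ in the upper half-plane, namely the one in (3). So the directions of $b-w$ and $c-w$ tend to those of $c_0-w_i$ and $c_i-w_i$. Together with Steps 3 and 4, this shows that $(w,b,c)/|b|$ tends to $(w_i,c_0,c_i)/|c_0|$.

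Dilate so that $\det(e,o)=1$. Then $o\to c_0$ and $u,v\to0$. Along the chains of length at most four, every sequence of working terminals with a common base point tends to that point.

Each working probe minimizes the weighted sum of distances to its neighbours. In the limit, this convex function has zero gradient and positive definite Hessian at the base point of the probe. For string probes this uses $w_1\in[c_0,c_2]$. The base point is thus the unique minimizer of the limit function, and the probes converge to it.

There are only finitely many kinds of working facilities. So the conclusion of the lemma holds for some of the supposed counterexamples, a contradiction. □

Norms that agree with the original one on $C^\pm$ are uniformly equivalent, and their dual balls agree near $\xi_0$. Hence the constants in the $O$-terms below depend only on the norm and the first four patterns.

**Lemma 3.4** *Let $\rho$ and $\sigma$ be sufficiently small, and let the conclusion of Lemma 3.3 hold. Then there is an assignment $\mathbf z$ with values in $[-1,1]$ such that*

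$$R_e(\mathbf z,t)=O(\delta),\qquad |g_u+\xi|+|g_v-\xi|=O(\delta+|z_0|).$$

**Proof:** By Lemma 1.3(a), every working probe that is not reversed has a location $w=se+O(\delta)$ with $s\in\mathbb{R}$.

*Links and sums.* For an $i$-probe on $(b,c)$, compare (2) with (5). By Lemma 1.3(b), $b-w$ and $c-w$ have the directions $d_i$ and $d_i'$ up to $O(\delta)$. Hence

$$\pi_i(b)=\pi_i'(c)+O(\delta). \tag{12}$$

An $i$-link therefore gives $\mu_i(b)=\mu_i(b')+O(\delta)$.

Assign to each variable $z$ the value of $\mu_1$ at its terminal $(z,-z,0)$. These values are $O(\rho)$. By (7) and the links, the $\mu$-coordinates of every labelled terminal equal its label up to $O(\delta)$. In particular, all sum equations hold up to $O(\delta)$.

*Strings.* For a string probe on $(b,c,b')$ put $\tau:=|s-\pi_1(b)|$. Subtracting (5) from (2) gives

$$\alpha_1\big[J(b-w)-J(d_1)\big]+\beta_1\big[J(c-w)-J(d_1')\big]+\big[J(b'-w)-J(w-o_2)\big]=O(\delta). \tag{13}$$

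By (12), the first two brackets have length $O(\tau+\delta)$, and hence so has the third. Also $\tau=O(\ell+\delta)$, where $\ell$ is the length of the second bracket.

Evaluate (13) at $d_1$. The first and third brackets are chords of the dual circle near $J(d_1)$. Their values at $d_1$ are at most $\varepsilon(\rho)$ times their lengths in absolute value, where $\varepsilon(\rho)\to0$ as $\rho\to0$. The second bracket is a chord near $J(d_1')$. Since $d_1$ and $d_1'$ are independent, its value at $d_1$ is at least a constant times $\ell$ in absolute value.

Thus $\tau=O(\varepsilon(\rho)\tau+\delta)$, and $\tau=O(\delta)$ for small $\rho$. The third bracket is then $O(\delta)$. So the points $b'$, $\pi_1(b)e$ and $o_2$ are collinear up to $O(\delta)$.

*Products.* For the string probe on $(o,o_1,o)$ this means $\pi_1(o_2)=\pi_1(o)+O(\delta)$. With (12) and (6) we get $o_2=o^*+O(\delta)$.

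The two string probes of a product now show that $o^*,b',b''$ are collinear up to $O(\delta)$. Their coordinates $(\mu_1,\mu_2)$ are $(0,-1)$, $(z,0)$ and $(z+z'',z')$, up to $O(\delta)$. Therefore

$$zz'-z''=\det\begin{pmatrix}z&1\\ z+z''&z'+1\end{pmatrix}=O(\delta).$$

*Inputs.* The terminal $(0,y_j,-y_j)$ lies at $o+y_j(o-o^*)+O(\delta)$. The argument for (12), applied to the input probe and compared with (8), gives $y_j=f_e(t_j)+O(\delta)$.

*Reversed probes.* Near the base point, the objective of a reversed probe, divided by $\eta$, has a positive definite Hessian. Its location and its pull are therefore Lipschitz functions of its two terminals.

Replace $b_0$ by $o$, and move the connector so that (12) holds exactly. These moves have size $O(\delta+|z_0|)$. Afterwards the optimal location of the probe is $\pi_4(o)e$ or $\pi_1(o)e$, and its pull is $-\xi$ or $\xi$, respectively. This proves the second estimate. □

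### 3.4 When the Centres Coincide

Fix a rational $\rho$ small enough for Lemma 3.4, and then $M,\delta_0,\sigma_0$ from Lemma 3.3. The last two may be decreased as needed. Let $U$ be the set of unit vectors $e$ with $|e-e_0|\le\rho$.

**Theorem 3.5** *There are $\rho',\eta_0>0$ such that the following holds for every system, every $t$, every $\sigma\le\sigma_0$, every $K\ge1$ and every $\eta\le\eta_0/K^2$.*

*(a) If $|z_0|\le K\,R_e(\mathbf z,t)$ for all $e\in U$ and all $\mathbf z$ with values in $[-1,1]$, then the coincidence of $u$ and $v$ is forced.*

*(b) If some $\mathbf z$ with values in $[-\rho',\rho']$ has $R_{e_0}(\mathbf z,t)=0$ and $z_0\ne0$, then it is not forced.*

**Proof:** (a) Fix a placement. The set of minima is compact. Choose a minimum for which $\|u-v\|$ is smallest, and suppose $u\ne v$.

For small $\eta_0$ we have $\delta\le\delta_0$, so Lemmas 3.3 and 3.4 apply. The hypothesis gives $|z_0|=O(K\delta)$, and hence $|g_u+\xi|+|g_v-\xi|=O(K\delta)$.

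The dual circle has positive curvature near $\xi$. For $g$ near $\xi$ in the dual ball, this gives $|g-\xi|^2=O(1-g(e))$. For $g$ on the circle, also $1-g(e)=O(|g-\xi|^2)$. Thus (9) yields

$$\delta^2=O(\eta K^2\delta^2).$$

If $\eta_0$ is small, then $\delta=0$, and so $g_u=-\xi$. The reversed probe at $u$ therefore lies at a positive distance from $u$ in the direction $-e$.

Move $u$ by $-\varepsilon e$ with small $\varepsilon>0$. Each unit edge at $u$ grows by at most $\varepsilon$. The edges to $v$ and to the reversed probe shrink by $\varepsilon$. So $\Psi$ changes by at most $\varepsilon(n-(n-\eta)-\eta)=0$. This gives a minimum with smaller $\|u-v\|$, a contradiction.

(b) Put $u=v=0$ and $e=e_0$. Put $o$ and the $o_i$ at their base points. Put the labelled terminals and the terminals $b''$ at the $\mu$-coordinates prescribed by $\mathbf z$. For each product, $o_2,b',b''$ are then collinear. Choose its terminal $b$ so that $\mu_2(b)=0$ and $\pi_1(b)e_0$ lies on their line. Put each remaining $i$-connector at $c_i+\pi_i(b)e_0-w_i$, where $b$ is a main terminal with which it shares a probe.

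By (3), (5) and (8), every probe from steps 1–5 has a location on the axis, different from $0$, at which it satisfies (2). Its pull is $\xi_0$ on $u$, or $-\xi_0$ on $v$.

If $\rho'$ is small, all terminals are so close to their base points that $\|\xi_0-\lambda J(b)\|_*<q$ for every clamp. Put the clamp and its own fixed facility at $\operatorname{sign}(\lambda)se_0$, with $s>0$ small. The edge of length zero between them can carry any pull in the dual ball. So the clamp satisfies (2) as well, with pull $\xi_0$ on $u$ or $-\xi_0$ on $v$.

Put the reversed probes at their optimal locations, which are near $w_4$ and $w_1$. If $g_u=-\xi_0$, the argument for (12) would give $\pi_4(b_0)=\pi_4(o)$. This is impossible, since $b_0\ne o$ and $\pi_3(b_0)=\pi_3(o)$. Thus $g_u\ne-\xi_0$, and in the same way $g_v\ne\xi_0$.

By strict convexity, $\|(2-\eta)\xi_0-\eta g_u\|_*<2$. For small $\theta>0$, the vector $(2-\eta+\theta)\xi_0-\eta g_u$ is therefore a sum of two dual unit vectors. Place two of the fixed facilities joined to $u$ in step 7, away from $0$, so that they exert these two pulls. Place the others at $e_0$.

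The total weighted pull on $u$, without the edge $uv$, is now $(n-\eta+\theta)\xi_0$. Arrange the opposite total at $v$, with the same $\theta$. Then the configuration is a minimum of the merged problem.

All edges at $u$ other than $uv$ have positive length. Moving $u$ in the direction $e_0$ changes $\Psi$ at the rate $(n-\eta)-(n-\eta+\theta)<0$. So the merged problem has a strictly larger optimal value. □

## 4 Exact Conditions for Coincidence

By Theorem 2.2, sections of coincidence regions are closed and semialgebraic. The next theorem shows that they obey no further restriction.

**Theorem 4.1 (Universality)** *Let $\gamma$ be a smooth semialgebraic gauge on $\mathbb{R}^2$, and let $S\subseteq[0,1]^k$ be closed and semialgebraic. Then there is an undirected network with gauge $\gamma$, positive rational weights, $k$ distinguished edges and two new facilities $u,v$ with the following property. If $t\in[0,1]^k$ and $t_j$ is added to the weight of the $j$-th distinguished edge for each $j$, then*

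$$\text{the coincidence of $u$ and $v$ is forced}\iff t\in S.$$

*The new facilities induce a tree of diameter three.*

**Proof:** By Section 2 we may assume that $\gamma$ is a norm. Fix a rational $\sigma\le\sigma_0$ for which $f_{e_0}$ is injective and $|f_{e_0}|\le\rho'$.

The network reads a weight through the function $f_e$, where $e$ is unknown. So this function has to be calibrated first. The map $(e,t)\mapsto f_e(t)$ is continuous and semialgebraic on $U\times[0,1]$, and analytic in $t$. Hence there is an $l$ such that every function $f_e-f_{e_0}$ vanishes identically or has fewer than $l$ zeros. Choose distinct rationals $\tau_1,\dots,\tau_l\in[0,1]$ and put

$$\Phi(e,t):=\big(f_e(\tau_1),\dots,f_e(\tau_l),f_e(t_1),\dots,f_e(t_k)\big),\qquad S':=\Phi(U\times S).$$

If $\Phi(e_0,t)=\Phi(e,t')$, then $f_e=f_{e_0}$ and hence $t=t'$. So $t\notin S$ implies $\Phi(e_0,t)\notin S'$.

Choose an integer polynomial $P$ such that $y\notin S'$ if and only if $P(y,x)=0$ for some real vector $x$. Put

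$$Q(s,Y,X):=s^{1+\deg P}\,P(Y/s,X/s).$$

This is an integer polynomial without constant term. It can be computed from $s,Y,X$ by additions, subtractions and multiplications alone.

Form a system with inputs $y_1,\dots,y_{l+k}$ and parameters $(\tau,t)$. It consists of the equations $sy_j=Y_j$, the steps of a computation of $Q$, and the equation $z+z=z$ for the result $z$ of that computation.

Consider the compact set of all $(e,t,\mathbf z)$ with $e\in U$, $t\in S$ and values in $[-1,1]$. On it, a zero residual implies $s=0$. Otherwise we would have $y\in S'$ and $P(y,X/s)=0$. By the Łojasiewicz inequality, $|s|^L\le K_0R_e$ on this set.

Append multiplications that compute the output $z_0=s^L$. For all $t\in S$, the enlarged system satisfies the hypothesis of Theorem 3.5(a) with $K=K_0+L$. Choose $\eta$ accordingly. Then the coincidence is forced for $t\in S$.

For $t\notin S$ take $y=\Phi(e_0,t)$ and an $x$ with $P(y,x)=0$. Put $Y=sy$ and $X=sx$ with $s\ne0$. This gives an exact solution with $z_0\ne0$. The inputs lie in $[-\rho',\rho']$, and all other variables tend to $0$ with $s$. By Theorem 3.5(b), the coincidence is not forced.

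Finally, divide all weights by $\sigma$. □

**Example 4.2** Take $S=\{t: 2t^3=1\}$. This gives a Euclidean location problem with one weight $\omega+t$, $0\le t\le1$, in which a coincidence is forced for $t=2^{-1/3}$ and for no other $t$.

Next let $S$ be a circle in $[0,1]^2$. For a fixed graph and fixed gauges, the attraction inequality (5) of [4] is linear in the weights for each test vector, so it describes a convex set of weights. Attraction trees [9], attraction set-trees [4] and their recursive use therefore describe finite unions of convex sets. A convex subset of a circle has at most one point. Hence these conditions detect at most finitely many of the infinitely many $t$ that force the coincidence. The same is true of any other finite collection of convex sufficient conditions.

**Theorem 4.3 (Complexity)** *Let $\Gamma$ be a fixed finite set of semialgebraic gauges on $\mathbb{R}^2$, at least one of which is smooth. For networks with gauges from $\Gamma$ and rational weights, deciding whether the coincidence of two given new facilities is forced is $\forall\mathbb{R}$-complete. This remains true if the new facilities induce a tree of diameter three and the weights are integers of size $O(|F|)$.*

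*The problem is also $\forall\mathbb{R}$-hard for every smooth planar norm with a curved cone, in particular for $\ell_p$ with any real $1<p<\infty$.*

**Proof:** Membership is Theorem 2.2. For hardness it suffices to treat one smooth norm with a curved cone.

An instance of the order type problem asks for a vector $x$ with $P_j(x)>0$ for all $j$. Here each $P_j$ is a signed sum of six products of two coordinates. Form a system without inputs by splitting the equations

$$z_0=s^2,\qquad z_0+s_j^2=P_j(x)\quad\text{for all }j$$

into elementary steps. The number of steps per equation is bounded.

Suppose the instance is solvable. Since the $P_j$ are homogeneous, the system has solutions with $z_0\ne0$ arbitrarily close to $0$. By Theorem 3.5(b), the coincidence is not forced.

Suppose it is not solvable, and take any assignment with residual $R$. Some $P_j(x)$ is nonpositive, so

$$-R\le z_0\le P_j(x)-s_j^2+KR\le KR$$

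with an absolute constant $K$. By Theorem 3.5(a), the coincidence is forced for a rational $\eta$ that depends only on the norm.

The size of the network is linear in that of the system. All weights except $n-\eta$ come from a fixed finite set of rationals. Multiplying by a common denominator completes the reduction. □

**Corollary 4.4** *Let $\Gamma$ be as in Theorem 4.3. Suppose some family of sufficient conditions detects every forced coincidence, using certificates of polynomial size that can be checked in polynomial time. Then $\mathrm{NP}=\mathrm{coNP}=\exists\mathbb{R}$.*

**Proof:** Theorem 4.3 gives $\mathrm{coNP}\subseteq\forall\mathbb{R}\subseteq\mathrm{NP}$. Taking complements gives $\mathrm{NP}\subseteq\exists\mathbb{R}\subseteq\mathrm{coNP}$. □

The hard instances lie close to the classical conditions. If the weight of $uv$ is raised from $n-\eta$ to $n+\eta$, then $\{v\}$ attracts $\{u\}$ in the sense of [4], and the coincidence is always forced.

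Smoothness was needed to conclude from (9) that $\delta$ is small. Theorems 2.3 and 4.1 therefore leave open the case of a planar gauge whose unit circle has both corners and curved arcs. Universality and hardness are not claimed for $N\ge3$.
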